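# Lower bounds on linear programs for position based scheduling of 2-chains and single jobs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sequencing of $N=2n+m$ unit-time jobs with position dependent weights, where the jobs form $n$ chains of length two and $m$ single jobs. We prove that the polytope of the feasible schedules has extension complexity $(N/n)^{\Theta(n)}$ for all $n\ge2$ and $m\ge0$. In contrast, for integer weights of absolute value at most $W$, a randomized algorithm computes the optimum in time $2^n\operatorname{poly}(N,W)$. We also construct instances, with $n$ even and $m$ large compared to $n$, on which any weight-independent relaxation of size $f(n)N^a$ closes on average only an $O((a+1)/n)$ fraction of the integrality gap. This covers the parity inequalities of Horváth and Kis, and every strengthening of them of such size. The proof extends Rothvoss's lower bound to perfect matchings with few edges outside a fixed bipartite graph.

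**Keywords** scheduling · polyhedra · extended formulations · parameterized complexity

## 1 Introduction

Unit-time jobs are to be arranged in a sequence on one machine. Placing a job in a position incurs a weight that depends on both, and the total weight is to be minimized. There are $n$ chains of two jobs, in which the first job must precede the second, and $m$ unconstrained *single jobs*. In the notation of Horváth and Kis (2018), this is the problem $1\,|\,chains,\ chain\text{-}length\in\{1,2\},\ p_j=1\,|\sum w_{j,\sigma_j}$. They proved it strongly NP-hard already for $m=0$, and introduced the parity inequalities, which greatly speed up branch-and-bound in their experiments. They handled single jobs by giving each a dummy successor.

We ask how much further inequalities can achieve. Let $N=2n+m$, and let $Q_{n,m}$ be the convex hull of the feasible schedules. The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities describing a polytope that projects onto $P$.

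Without chains we have the assignment problem. For polynomially bounded integer weights, each chain only doubles the running time of a randomized algorithm. One might therefore expect a complete formulation of size $f(n)N^{O(1)}$. Our main result rules this out, without any complexity assumption.

**Theorem 1** *There are absolute constants $c_1,c_2>0$ such that for all $n\ge2$ and $m\ge0$,*
$$(N/n)^{c_1n}\le\operatorname{xc}(Q_{n,m})\le(N/n)^{c_2n}.$$

The upper bound comes from enumerating the positions used by the chains. Up to the constant in the exponent, no linear program does better.

In Section 3 we recall the formulation, and in Section 4 we give the algorithm and the upper bound. In Section 5 we prove the lower bound in a stronger form (Theorem 2), which limits the part of the integrality gap that a smaller, weight-independent relaxation can close. Two technical lemmas are proved in the appendix.

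## 2 Literature Review

Arbib et al. (2011) give polyhedral results for two chains of arbitrary length with position dependent revenues. Horváth and Kis (2018) give facets of $Q_{n,0}$, but no lower bound on the size of formulations.

Yannakakis (1991) relates extension complexity to nonnegative matrix factorizations. Rothvoss (2017) proves the bound $2^{\Omega(N)}$ for the perfect matching polytope on $N$ vertices, and Braun and Pokutta (2015) extend it to approximations. Jia et al. (2023) adapt it to bipartite matchings with a prescribed, linearly large number of red edges. A recent preprint gives an exponential semidefinite bound for perfect matchings (OpenAI, 2026).

The closest result is that of Sinha (2018), who shows that a $(1+\varepsilon)$-approximation of the matching polytope needs $\binom N{\Omega(1/\varepsilon)}$ inequalities. There the odd sets are small and the matchings are unrestricted. In our setting a chain provides just one non-bipartite edge, so the matchings are restricted, and we use large odd sets.

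Having few edges is not by itself an obstacle: the matchings with $n$ edges have a formulation of size $2^{O(n)}N^{O(1)}$ (Kaibel et al., 2012). Gajarský et al. (2018) exclude formulations of size $f(n)N^{O(1)}$ for independent sets of cardinality $n$, but that problem is W[1]-hard.

From Rothvoss we take the comparison of three distributions on rectangles, and the idea of hiding the violated edges in a random block. Sinha also uses large blocks, and compares one, three and five violated edges. The conditioning in Section 5.3 is a standard direct sum technique (Braverman and Rao, 2014). Our contribution is to show that a block with only two chains adds $\Omega(\ln(N/n))$ to the logarithm of the size.

## 3 Problem formulation

We number the chains $1,\dots,n$ and the single jobs $n+1,\dots,n+m$. The variable $s_{i,j}$ puts the first (or only) job of $i$ in position $j$. The variable $e_{i,j}$ does the same for the second job, with $e_{i,j}=0$ for $i>n$. The formulation of Horváth and Kis is
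$$\sum_j s_{i,j}=1\ \ (i\le n+m),\qquad \sum_j e_{i,j}=1\ \ (i\le n),\tag{1}$$
$$\sum_i(s_{i,j}+e_{i,j})=1\quad(j\le N),\tag{2}$$
$$\sum_{j\le t}e_{i,j}\le\sum_{j<t}s_{i,j}\quad(i\le n,\ t\le N).\tag{3}$$
Let $L_{n,m}$ be the set of its nonnegative solutions. Then $Q_{n,m}$ is the convex hull of the integer points of $L_{n,m}$. A *relaxation* is a polytope $P$ with $Q_{n,m}\subseteq P\subseteq L_{n,m}$, chosen independently of the weights. Its *size* is $\operatorname{xc}(P)$.

The parity inequalities say that for each $t$, the vector $\big(\sum_{j\le t}(s_{i,j}-e_{i,j})\big)_i$ lies in the convex hull of the 0/1 vectors whose sum has the parity of $t$ (Jeroslow, 1975). This hull has extension complexity $O(N)$ (Carr and Konjevod, 2005). Hence all parity inequalities together give a relaxation of size $O(N^2)$.

We use the following result of Yannakakis (1991); see also Braun et al. (2015).

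**Factorization theorem** *If the affine functions $f_x$ are nonnegative on a polytope $P$, and the points $z_y$ belong to $P$, then the matrix $(f_x(z_y))_{x,y}$ is a sum of $\operatorname{xc}(P)+1$ nonnegative matrices of rank at most one.*

## 4 Upper bounds

### 4.1 Optimizing over $Q_{n,m}$

The next algorithm is a direct application of the determinant sieve of Björklund (2010). We include it for comparison with Theorem 1.

**Proposition 1** *For integer weights of absolute value at most $W\ge1$, the optimum can be computed with error probability at most $1/4$ in time $2^n\operatorname{poly}(N,W)$.*

*Proof* Add $W$ to every weight, which raises the cost of each schedule by $NW$. Form a multigraph on the single jobs and the positions. Join each single job to each position. For each chain, join every two positions by an edge representing the placement of that chain there. Give each edge $g$ the weight $w_g$ of its placement. Every perfect matching has $n$ chain edges, and the schedules are the perfect matchings that use every chain.

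Label $g$ by $\xi_gz^{w_g}$, with indeterminates $\xi_g,z$ over a field of characteristic two. For $I\subseteq\{1,\dots,n\}$, keep only the chain edges belonging to $I$. The Pfaffian of the labelled adjacency matrix is the sum, over the remaining perfect matchings, of the products of their labels. In the sum over all $I$, a matching that uses $u$ different chains appears $2^{n-u}$ times. So exactly the schedules survive, as distinct monomials.

Substitute random $\xi_g$ from a field with between $4NW$ and $8NW$ elements, and interpolate in $z$. Each Pfaffian is evaluated as the square root of a determinant. By the Schwartz–Zippel lemma, the lowest power of $z$ is the optimum with probability at least $3/4$. □

### 4.2 An extended formulation

**Proposition 2** $\operatorname{xc}(Q_{n,m})\le\binom N{2n}(n3^n+m^2+1)$.

*Proof* Fix the $2n$ positions used by the chains. The resulting face is the product of $Q_{n,0}$ and an assignment polytope with $m^2$ inequalities. The schedules of the chains are the monotone unit-step paths from $(0,\dots,0)$ to $(2,\dots,2)$ in $\{0,1,2\}^n$. Thus $Q_{n,0}$ is a projection of a flow polytope with at most $n3^n$ arcs. The convex hull of the union of these faces needs at most one further inequality per face (Balas, 1998). □

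## 5 Lower bounds

### 5.1 The instances

Let $k\ge1$ and $q\ge2$ be integers, $n=2k$ and $m=4qk+6$. The notation $O(\cdot)$ hides absolute constants only.

Call the pair of positions $\{2d-1,2d\}$ *domino* $d$. There are $(2q+2)k+3$ dominoes. We refer to single jobs and dominoes together as *elements*. A *colouring* $x$ paints exactly $2qk+3$ single jobs and $(q+1)k$ dominoes red, and all other elements white. It defines weights $w^x$ as follows.

- A single job costs $0$ in a domino of its own colour, and $1$ elsewhere.
- In domino $d$, the first job of a chain costs $-d$ and the second job costs $d$.

**Theorem 2** *Let $k,q\ge2$, $n=2k$ and $m=4qk+6$. For every colouring $x$, the minimum of $w^x$ is $0$ over $L_{n,m}$ and $1$ over $Q_{n,m}$. There is an absolute constant $C$ such that for every relaxation $P$ and a uniformly random colouring $x$,*
$$\mathbb E\,\min_P w^x\le\frac C{\ln q}\left(1+\frac{\ln(N\operatorname{xc}(P))}k\right).$$

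The left-hand side is the average fraction of the integrality gap closed by $P$. Letting $q\to\infty$ gives the following.

**Corollary 1** *Fix $k\ge2$. For these instances and relaxations of size at most $f(n)N^a$, the upper limit of this fraction as $q\to\infty$ is at most $C(a+1)/k$.*

A *cell* is an ordered triple $(i,i',d)$ of two distinct single jobs and a domino. A *packing* $y$ is a set of disjoint cells covering all single jobs. It leaves $2k$ dominoes *empty*. We turn $y$ into a schedule by placing $i,i'$ in domino $d$ in this order, and the chains in the empty dominoes in index order. Its weight $\operatorname{cost}(x,y)$ is the number of single jobs whose colour differs from that of their domino. Since the number of red single jobs is odd, $\operatorname{cost}(x,y)\ge1$.

A cell is *red* or *white* if all its elements have that colour. It is *mixed* if $i$ is red and $i',d$ are white. For $c\in\{1,3,5\}$, let $\mu_c$ be the uniform distribution on the pairs $(x,y)$ in which $c$ cells are mixed and the others are red or white. Such a pair has cost $c$, and it has
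$$qk+\tfrac{3-c}2\ \text{ red cells},\qquad qk+\tfrac{3-c}2\ \text{ white cells},\qquad k-\tfrac{3-c}2\ \text{ red empty dominoes}.$$
The permutations of the single jobs and of the dominoes act transitively on these pairs. In particular, $x$ is uniform under each $\mu_c$.

A *rectangle* is a set $R=A\times B$, where $A$ is a set of colourings and $B$ is a set of packings. Put
$$\Phi(R)=10\mu_3(R)-15\mu_1(R)-3\mu_5(R).$$

*Sketch of the proof of Theorem 2* The factorization theorem writes the matrix $\operatorname{cost}(x,y)-\min_Pw^x$ as a nonnegative combination of rectangles. The linear functional $\Phi$ takes the value $8\,\mathbb E\min_Pw^x$ on this matrix. We show that $\Phi(R)$ is small compared to $\mu_3(R)$, unless $\mu_3(R)\le q^{-\Omega(k)}$. We first treat two chains, and then reduce the general case to this one.

### 5.2 Rectangles for two chains

In this section $k=1$, the integer $q$ is sufficiently large, and $\eta=q^{-1/20}$. We need two lemmas, whose proofs are in the appendix. In them, colourings and packings are taken on the stated sets of elements, with the stated numbers of red elements.

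**Lemma 1** *Take $2\ell$ single jobs and $\ell+2$ dominoes, with $\ell$ large. Let $\ell/3\le\rho\le2\ell/3$ and $\delta\in\{0,1,2\}$. Let $(x,y)$ be uniform among the pairs with $\rho$ red cells, $\ell-\rho$ white cells and $\delta$ red empty dominoes. If $a=\Pr[x\in A]$ and $b=\Pr[y\in B]$, then*
$$\big|\Pr[x\in A,\,y\in B]-ab\big|\le\lambda\sqrt{ab},\qquad\lambda=O\big(\sqrt{(\ln\ell)/\ell}\big).$$

**Lemma 2** *Let $x$ be uniform among the colourings with prescribed numbers of red and white single jobs and dominoes, all four between $q/2$ and $5q$. Choose two disjoint cells uniformly at random, and condition on prescribed colours of their six elements. For any $A$, the expected absolute change of $\Pr[x\in A]$ is $O(q^{-1/2})$.*

We apply Lemma 1 only with $\ell\in\{2q-2,2q\}$, so $\lambda=O(\eta^8)$.

Under $\mu_3$, let $H$ denote the set of mixed cells. A pair $(x,y)\in R$ in the support of $\mu_3$ is *stable* if
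$$\mu_3(A\mid y,H)\ge\eta\qquad\text{and}\qquad\mu_3(B\mid x,H)\ge\eta.\tag{4}$$
That is, resampling either side, given the other side and $H$, stays in $R$ with probability at least $\eta$. Let $R^\circ$ be the set of stable pairs.

**Proposition 3** *For $k=1$, every rectangle satisfies $\Phi(R)\le10\mu_3(R\setminus R^\circ)+O(\eta)\mu_3(R)$.*

*Proof* Put $p_H=\mu_3(R\mid H)$. Call $H$ *heavy* if $p_H>\eta^3$, and *light* otherwise. The probability $\kappa$ that $H$ is heavy is at most $\mu_3(R)/\eta^3$.

*Light triples.* Given $H$, the remaining elements follow the distribution of Lemma 1 with $(\ell,\rho,\delta)=(2q,q,1)$. The stable pairs are the pairs in $A'\times B'$, where $A'\subseteq A$ is defined by the second condition of (4) and $B'\subseteq B$ by the first. By (4), both sets have conditional probability at most $p_H/\eta$. So for light $H$, Lemma 1 gives
$$\mu_3(R^\circ\mid H)\le p_H^2/\eta^2+\lambda p_H/\eta=O(\eta)p_H.\tag{5}$$

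*Five cells.* Let $F$ be a uniformly random set of five disjoint cells. For $I\subseteq F$ of odd cardinality $c$, let $g_F(I)$ be the $\mu_c$-probability of $R$, given that $F\subseteq y$ and that $I$ is the set of mixed cells. By symmetry,
$$\binom5c\mu_c(R)=\mathbb E_F\sum_{|I|=c}g_F(I),\qquad p_H=\mathbb E\,[g_F(H)\mid F\supseteq H].\tag{6}$$

A *pattern* $\pi$ declares each cell of $F$ red, white or mixed. Let $a_F(\pi)$ be the fraction of the colourings with this pattern that lie in $A$. Let $b_F$ be the fraction of the packings containing $F$ that lie in $B$.

In the definition of $g_F(I)$, condition further on the pattern. The elements outside $F$ then follow the distribution of Lemma 1 with $\ell=2q-2$, $\rho=q+O(1)$ and $\delta=(c-1)/2$. Therefore $g_F(I)$ is a convex combination of numbers $a_F(\pi)b_F+O(\lambda)$, over the patterns $\pi$ whose mixed cells are $I$.

Call a cell of $F$ *influential* if changing some pattern at this cell alone changes $a_F$ by more than $\eta^4$. Let $J_F$ be the set of influential cells. If $I\supseteq J_F$, we can turn the cells of $F\setminus I$ into mixed ones one at a time, and obtain
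$$g_F(I)=g_F(F)+O(\eta^4).$$
For $|J_F|=0,1,2,3$, there are $10,6,3,1$ triples and $5,1,0,0$ singletons containing $J_F$, respectively. For larger $J_F$ there are none. In each case, the number of triples is at most three times the number of singletons plus three. Hence
$$\sum_{|I|=3,\ I\supseteq J_F}g_F(I)\le3\sum_{|I|=1}g_F(I)+3g_F(F)+O(\eta^4).\tag{7}$$

*Heavy triples.* Fix $H$, and obtain $F$ by adding two random cells. For each of the $3^5$ patterns $\pi$, Lemma 2 shows that $a_F(\pi)$ differs by $O(q^{-1/2})$ in expectation from a number depending only on $H$ and $\pi|_H$. If an added cell is influential, one of these differences exceeds $\eta^4/2$. By Markov's inequality,
$$\Pr[J_F\not\subseteq H\mid F\supseteq H]=O(\eta^4).\tag{8}$$

By (6),
$$10\,\mathbb E[p_H\mathbf 1_{H\text{ heavy}}]=\mathbb E_F\sum_{H\subseteq F\text{ heavy}}g_F(H).$$
The terms with $J_F\not\subseteq H$ contribute $O(\kappa\eta^4)$ by (8). We bound the other terms by (7), which is needed only when $F$ contains a heavy triple. This has probability at most $10\kappa$. Thus, again by (6),
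$$10\,\mathbb E[p_H\mathbf 1_{H\text{ heavy}}]\le15\mu_1(R)+3\mu_5(R)+O(\kappa\eta^4).$$
Since $\kappa\eta^4\le\eta\mu_3(R)$, this and (5) give $10\mu_3(R^\circ)\le15\mu_1(R)+3\mu_5(R)+O(\eta)\mu_3(R)$. □

### 5.3 Rectangles for $2k$ chains

**Proposition 4** *For all $k\ge1$ and $q\ge2$, every rectangle $R=A\times B$ with $p=\mu_3(R)>0$ satisfies*
$$\Phi(R)\le O\!\left(\frac1{\ln q}\right)p\left(1+\frac1k\ln\frac1p\right).$$

*Proof* As $\Phi(R)\le10p$, we may assume that $q$ is large.

*Reduction to two chains.* Choose $v\in\{1,\dots,k\}$ uniformly, and split the elements at random into $k$ *zones*. Zone $v$ receives $4q+6$ single jobs and $2q+5$ dominoes. Every other zone receives $4q$ single jobs and $2q+2$ dominoes.

In the zones, draw independent pairs $(x_u,y_u)$. For $u=v$, use the distribution $\mu_c$ of the case $k=1$. For $u\ne v$, use that of Lemma 1 with $(\ell,\rho,\delta)=(2q,q,1)$. The union $(x,y)$ has the counts required by $\mu_c$, and its distribution is invariant under permutations. Hence its distribution is $\mu_c$.

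Let $\omega$ consist of $v$, the zones, $x_1,\dots,x_{v-1}$ and $y_{v+1},\dots,y_k$. Put
$$\alpha=\Pr[x\in A\mid\omega,x_v],\qquad\beta=\Pr[y\in B\mid\omega,y_v].$$
Neither these functions nor the distribution of $\omega$ depend on $c$. Given $\omega$, the three objects $(x_u)_{u>v}$, $(y_u)_{u<v}$ and $(x_v,y_v)$ are independent. So $\Pr[R\mid\omega,x_v,y_v]=\alpha\beta$.

Draw independent uniform thresholds $\sigma,\tau\in[0,1]$, and consider the rectangle
$$R'=\{x_v:\alpha>\sigma\}\times\{y_v:\beta>\tau\}$$
in zone $v$. It depends on $(\omega,\sigma,\tau)$, and $\mu_c(R)=\mathbb E\,\mu_c(R')$ for each $c$.

From now on $c=3$. Let $\mathcal E$ be the event $(x_v,y_v)\in R'$, which has probability $p$. Averaging Proposition 3 gives
$$\Phi(R)\le10\Pr[\mathcal E\text{ holds and }(x_v,y_v)\text{ is not stable in }R']+O(\eta)p.\tag{9}$$

*Unstable pairs.* We bound the probability that $\mathcal E$ holds and the first condition of (4) fails. Put $\bar\alpha=\mathbb E[\alpha\mid\omega,y_v,H]$, so that $\mathbb E[\bar\alpha\beta]=p$.

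Fix $\omega,y_v,H$. For a value of $\sigma$ at which the condition fails, the event $\alpha>\sigma$ has probability less than $\eta$. Hence the values $\sigma\le\bar\alpha/\sqrt\eta$ contribute at most $(\bar\alpha/\sqrt\eta)\,\eta\,\beta$, which averages to $\sqrt\eta\,p$. For larger $\sigma$, the event $\mathcal E$ implies $\alpha>\bar\alpha/\sqrt\eta$. The probability in question is therefore at most
$$\sqrt\eta\,p+p\Pr\big[\alpha/\bar\alpha>\eta^{-1/2}\mid R\big].\tag{10}$$
Here we used that $\mathcal E$ and $R$ both have probability $\alpha\beta$ given $(\omega,x_v,y_v)$.

The same experiment can be carried out in another order. First choose the mixed cells $H$, and split the other elements into $k$ equal zones. Call this choice $\Pi$. Fill all $k$ zones independently as in Lemma 1. Finally choose $v$ independently, and add $H$ to zone $v$. Define
$$M_u=\Pr[x\in A\mid\Pi,y,x_1,\dots,x_u],\qquad u=0,\dots,k.$$
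By the independence of the zones, $\alpha=M_v$ and $\bar\alpha=M_{v-1}$. On $R$, all $M_u$ are positive and $M_k=1$. Taking conditional expectations, with the integrands understood to be zero outside $R$, gives
$$\mathbb E[\mathbf 1_R/M_0]\le1,\qquad\mathbb E[\mathbf 1_RM_{u-1}/M_u]\le\mathbb E[\mathbf 1_B(y)M_{u-1}]=p.$$
The first inequality and Jensen's inequality yield
$$\sum_{u=1}^k\mathbb E\Big[\ln\frac{M_u}{M_{u-1}}\,\Big|\,R\Big]=\mathbb E\Big[\ln\frac1{M_0}\,\Big|\,R\Big]\le\ln\frac1p.$$
The second says that $\mathbb E[M_{u-1}/M_u\mid R]\le1$. We have $\max(\ln z,0)\le\ln z+1/z$ for $z>0$, and $v$ is still uniform and independent given $R$. Consequently,
$$\mathbb E\big[\max(\ln(\alpha/\bar\alpha),0)\mid R\big]\le1+\frac1k\ln\frac1p.$$
By Markov's inequality, the conditional probability in (10) is at most $\frac{40}{\ln q}\big(1+\frac1k\ln\frac1p\big)$.

The second condition of (4) is handled in the same way, exchanging the roles of $x$ and $y$ and reversing the order of the zones. Substituting into (9), and using $\sqrt\eta=O(1/\ln q)$, completes the proof. □

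### 5.4 From rectangles to formulations

**Proposition 5** *Let $b$ map the colourings to $[0,1]$. If the matrix $S(x,y)=\operatorname{cost}(x,y)-b(x)$ is a sum of $r$ nonnegative matrices of rank at most one, then for a uniform colouring $x$,*
$$\mathbb E\,b(x)\le O\!\left(\frac1{\ln q}\right)\left(1+\frac{\ln(rm)}k\right).$$

*Proof* The entries of $S$ are at most $m$. So each summand has the form $m\,\alpha(x)\beta(y)$ with $\alpha,\beta\in[0,1]$. By thresholding, it is $m$ times a convex combination of indicators of rectangles. Thus $S=\sum_i\gamma_i\mathbf 1_{R_i}$ with $\gamma_i\ge0$ and $\sum_i\gamma_i=T:=rm$.

Put $\bar b=\mathbb E\,b(x)$ and $p_i=\mu_3(R_i)$. The mean of $S$ under $\mu_c$ is $c-\bar b$. Hence $\sum_i\gamma_ip_i\le3$ and
$$\sum_i\gamma_i\Phi(R_i)=10(3-\bar b)-15(1-\bar b)-3(5-\bar b)=8\bar b.$$
Terms with $p_i=0$ are nonpositive. To the others we apply Proposition 4 and the inequality $p\ln(1/p)\le p\ln T+1/T$. This gives $8\bar b\le O(1/\ln q)\big(3+(3\ln T+1)/k\big)$. □

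*Proof (Theorem 2)* By (3), each chain has nonnegative cost at every point of $L_{n,m}$.

To obtain a point of cost zero, spread each single job uniformly over the positions of its colour. This is possible, since the red and white positions outnumber the single jobs of their colour by $2k-3>0$ and $2k+3$. Divide the remaining capacity of each domino equally among the chains, with first jobs in its first position and second jobs in its second. This point satisfies (1)–(3).

A schedule of cost zero would put each chain in a single domino, and so would come from a packing of cost zero, which does not exist. The weights are integers, and every colouring occurs in the support of $\mu_1$. Hence the minimum over $Q_{n,m}$ is $1$.

It follows that $b(x)=\min_Pw^x$ lies in $[0,1]$. The function $w^x-b(x)$ is nonnegative on $P$, and $P$ contains the schedules of all packings. The factorization theorem and Proposition 5 give the bound. □

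**Corollary 2** *Let $G$ be the graph in which each single job is joined to each position, and the two positions of each domino are joined. Every perfect matching of $G$ uses exactly $2k$ domino edges. There are absolute constants $\gamma>0$, $k_0\ge2$ and $q_0\ge4$ such that for $k\ge k_0$ and $q\ge q_0$, both $Q_{2k,4qk+6}$ and the perfect matching polytope of $G$ have extension complexity at least $q^{\gamma k}$.*

*Proof* The perfect matchings of $G$ are the packings. For both polytopes, the factorization theorem applies to the matrix $\operatorname{cost}(x,y)-1$. Proposition 5 with $b=1$ gives $(\operatorname{xc}+1)m\ge q^{2\gamma k}$ for some $\gamma>0$ and all large $q$. For large $k$ we have $2m\le q^{\gamma k}$, uniformly in $q$. □

For $q=q_0$ this recovers Rothvoss's theorem. For growing $q$, each non-bipartite edge of the matching costs a factor $q^{\Omega(1)}$.

*Proof (Theorem 1)* Since $N/n\ge2$, the bound of Proposition 2 is $(N/n)^{O(n)}$.

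For the lower bound, fixing a single job in position 1 gives a face isomorphic to $Q_{n,m-1}$. Fixing the first job of a chain there gives $Q_{n-1,m+1}$. Hence $Q_{n',m'}$ is isomorphic to a face of $Q_{n,m}$ whenever $n'\le n$ and $n'+m'\le n+m$. Passing to a face does not increase the extension complexity.

Take $q_0,k_0$ to be integers. If $n\ge7q_0k_0$, put
$$k=\Big\lfloor\frac n{7q_0}\Big\rfloor,\qquad q=\Big\lfloor\frac{q_0N}{2n}\Big\rfloor.$$
Then $k\ge k_0$, $q\ge\max(q_0,N/n)$ and $2k\le n$. Moreover, $2k+4qk+6\le7qk\le N/2\le n+m$. Corollary 2 gives
$$\operatorname{xc}(Q_{n,m})\ge(N/n)^{\gamma n/(14q_0)}.$$

If $2\le n<7q_0k_0$, we use the face $Q_{0,n+m}$, an assignment polytope of dimension $(n+m-1)^2$. It gives $\operatorname{xc}(Q_{n,m})\ge n+m\ge N/n$, which suffices because $n$ is bounded. □

## 6 Conclusions, final remarks and future work

Single jobs affect the running time of Proposition 1 only polynomially, but they raise the size of the smallest complete linear formulation from $2^{\Theta(n)}$ to $(N/n)^{\Theta(n)}$. No family of inequalities with a formulation of size $f(n)N^{O(1)}$ completes the parity inequalities. On the instances of Section 5.1, with many chains and many more single jobs, such a family leaves almost the whole gap open on average.

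Our bounds concern relaxations fixed before the weights are known. They do not limit cuts or branching rules that are tailored to a given objective. The constants in Theorem 1 are far apart, and the exact exponent of $N$ for fixed $n$ remains open. It would also be interesting to know whether the same lower bound holds for semidefinite formulations.

## 7 Appendix

### 7.1 Proof of Lemma 1

We identify a colouring with the indicator vector of its red elements. We use the following standard fact (see Filmus, 2016). Under the symmetric group, the real functions on the $r$-subsets of a $u$-set split into pairwise non-isomorphic, absolutely irreducible subspaces $V_0,\dots,V_{\min(r,u-r)}$. The space $V_0$ consists of the constants, and $V_i$ contains every product of $i$ differences of coordinates taken over disjoint pairs.

Given $x$, draw $y$ from its conditional distribution, and then draw $x'$ given $y$. Let $Kf(x)=\mathbb E[f(x')\mid x]$. The operator $K$ commutes with the permutations of the single jobs and of the dominoes. By Schur's lemma, it acts as a scalar $\theta$ on each $V_i\otimes V_j$. We bound $\theta$ when $t=i+j\ge1$.

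Fix $x$, and choose $t$ disjoint pairs $(u_h,v_h)$ with $u_h$ red and $v_h$ white. Here $i$ pairs consist of single jobs and $j$ pairs of dominoes. Call their elements *marked*. The function $f(x')=\prod_h(x'_{u_h}-x'_{v_h})$ belongs to $V_i\otimes V_j$, and $f(x)=1$. So $\theta=\mathbb E[f(x')\mid x]$. Given $y$, the colouring $x'$ paints a uniformly random set of $\rho$ cells red and, independently, $\delta$ empty dominoes.

*First bound.* Given $x$, the distribution of $y$ is invariant under colour-preserving permutations, and each of the four classes of elements has size $\Omega(\ell)$. Thus a given domino is empty with probability $O(1/\ell)$. Two given elements share a cell with probability $O(1/\ell)$.

With probability $1-O(t/\ell)$, therefore, $u_1$ and $v_1$ lie in two cells that contain no other marked element. Exchanging the colours of these two cells preserves the distribution of $x'$ given $y$, and negates $f$. Hence $|\theta|=O(t/\ell)$.

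*Second bound.* Fix $y$. At most two pairs contain an empty domino. Each other pair lies in two distinct cells, because its elements have different colours in $x$. It shares a cell with at most four other pairs. So we can greedily select $t'\ge(t-2)/5$ pairs lying in $2t'$ distinct cells.

For $f(x')\ne0$, the two cells of every selected pair must get different colours. Reveal the colours pair by pair. While $u\ge4$ cells are unrevealed, the next two differ with conditional probability at most $u/(2(u-1))\le2/3$. This applies to all selected pairs except possibly the last. Since $|f|\le1$, we get $|\theta|\le(2/3)^{(t-7)/5}$.

The smaller of the two bounds is $O((\ln\ell)/\ell)$. For $f=\mathbf 1_A-a$, which has mean zero, it follows that
$$\mathbb E\big[\mathbb E[f(x)\mid y]^2\big]=\langle f,Kf\rangle\le O((\ln\ell)/\ell)\,a.$$
The Cauchy–Schwarz inequality, applied to $\mathbb E[f(x)\mid y]$ and $\mathbf 1_B(y)$, proves the lemma. □

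### 7.2 Proof of Lemma 2

Reveal the six elements one at a time. By the triangle inequality, it is enough to treat one step. In that step, an element $i$ is chosen uniformly among the $u=\Theta(q)$ remaining elements of its kind. A uniformly random $\nu u$ of these are red, where $\nu$ is bounded away from $0$ and $1$.

The covariance matrix of their indicators $x_i$ has largest eigenvalue $\nu(1-\nu)u/(u-1)\le1$. Therefore
$$\sum_i\operatorname{Cov}(\mathbf 1_A,x_i)^2\le\operatorname{Var}(\mathbf 1_A)\le1.$$
Conditioning on the colour of $i$ changes the probability of $A$ by $\operatorname{Cov}(\mathbf 1_A,x_i)/\nu$ or by $-\operatorname{Cov}(\mathbf 1_A,x_i)/(1-\nu)$. By the Cauchy–Schwarz inequality, the mean absolute change is $O(u^{-1/2})$. □
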